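\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\sf E}}
\newcommand{\Pb}{{\sf P}}
\newcommand{\Q}{{\sf Q}}
\newcommand{\Var}{{\sf Var}}
\newcommand{\tr}{{\sf tr}}
\newcommand{\one}{{\bf 1}}
\newcommand{\T}{^{\intercal}}

\begin{document}

\title{Nonparametric Dyadic Quantile Regression with Smooth Node Effects: Uniform Normality at No Cost in Asymptotic Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}

\smallskip

When node effects are weak, a dyadic average can have a non-Gaussian law that cannot be estimated uniformly. This paper shows that the obstacle can be removed in local linear quantile regression if each node's effect is H\"older smooth of order $\gamma>1$ in its partner's covariate. Node effects are estimated from a wider window, and the non-Gaussian part of the error is then estimated spectrally and subtracted. The corrected estimator is asymptotically normal, uniformly over degenerate, non-degenerate and intermediate networks. Its asymptotic variance is consistently estimable, never exceeds that of the local linear estimator, and can be an arbitrarily small fraction of it. A multiplier bootstrap is uniformly consistent for both estimators, and yields asymptotically exact simultaneous bands once the smoothing bias is removed. The regularity conditions require dyad-level noise, no dominant node, no cancellation of sender and receiver effects, and a deterministic bandwidth that does not oversmooth. At the bandwidth that is optimal under degeneracy the threshold is sharp: for $\gamma=1$, the law of the local linear estimator cannot be estimated uniformly, and no estimator with the same rate is uniformly asymptotically normal at a scale free of the outcomes.

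\newpage

\section{Introduction}\label{sec1}

Data on trade, migration and financial holdings are indexed by ordered pairs of units, and two observations with a unit in common are generally dependent. The strength of this dependence determines both the convergence rate of an estimator and the shape of its distribution. It is not known in applications, so one would like an estimator, a standard error and a critical value that work whatever it is.

Let $X_i\in\mathbb R^d$ be the covariate of unit $i\in\{1,\dots,n\}$ and $Y_{ij}$ the outcome directed from $i$ to $j$. Bravo, Li and Li (2026), henceforth BLL, estimate the conditional quantiles of $Y_{ij}$ given $W_{ij}=(X_i\T,X_j\T)\T$ by local linear smoothing; Graham, Niu and Powell (2021) treat the conditional mean. With bandwidth $h$, about $N=nh^d$ senders and $N$ receivers enter the fit. Node effects of size $s$ contribute an error of order $s/\sqrt N$. Dyad-level noise and the interaction between latent types each contribute an error of order $1/N$. BLL prove asymptotic normality in two cases: $s$ is bounded away from zero, or the quantile residuals are i.i.d. Gueyap Kounga (2026) gives a related two-regime theory. When $s=O(N^{-1/2})$, however, the interaction can matter, and it behaves like a quadratic form in normal variables. Since $s$ varies with the evaluation point and the quantile level, one network can contain all of these cases. BLL choose between two variance formulas by a diagnostic and leave the consistency of the result open.

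There is a well-known obstacle to a general solution. Menzel (2021, Proposition 4.1) shows that the law of a two-way clustered mean cannot be estimated uniformly consistently. The robust procedures of Menzel (2021), Davezies, D'Haultf{\oe}uille and Guyonvarch (2025) and Hounyo, Lin and Song (2026) can therefore be conservative. Hounyo, Lin, Song and Wang (2026) obtain uniformly exact Gaussian inference by random matching, which inflates the variance by a diverging factor in the degenerate and intermediate cases. They also prove that a diverging loss is unavoidable for the mean under their moment conditions. Simultaneous inference is available for non-degenerate arrays (Chiang, Kato and Sasaki, 2023), for exactly degenerate statistics (Cai and Hu, 2026; Hounyo, Lin and Song, 2026), and for dyadic density estimators, which admit Gaussian approximations under each type of degeneracy (Cattaneo, Feng and Underwood, 2024).

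Local regression offers information that a sample mean does not. The obstacle arises because $N$ partners cannot measure a node effect of size $N^{-1/2}$. But every node in the estimation window has many more partners outside it. These would bias the quantile estimate, whose error may be as small as $1/N$. They can still be used to measure node effects, for which an error of smaller order than $N^{-1/2}$ is enough.

We draw three conclusions under Assumptions \ref{ass:1}--\ref{ass:4} below. The main assumption is that node effects are smoother than Lipschitz in the partner's covariate. The others concern smoothness of the single-dyad law, dyad-level noise and the bandwidth, and rule out dominant nodes and cancellation between sender and receiver effects. The size of the node effects and the rank of the interaction are otherwise free. First, the realized non-Gaussian part of the error can be estimated and subtracted. This gives a uniformly asymptotically normal estimator, with a consistent standard error and an asymptotic variance no larger than that of the local linear estimator. Second, a multiplier bootstrap estimates the laws of both estimators uniformly consistently, including the laws of their maxima over polynomially many points and quantile levels. Third, at the bandwidth that is optimal under degeneracy, both goals are unattainable if node effects are only Lipschitz.

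Several ingredients have precedents. Products of node multipliers appear in Dehling and Mikosch (1994), Menzel (2021) and the two papers on exactly degenerate statistics cited above. H\"ardle and Marron (1991) use an oversmoothed pilot to reproduce bias, and removing a finite number of latent factors is familiar in panel regression (Bai, 2009). To our knowledge, the use of a wider window to identify the non-Gaussian term, the resulting correction and the smoothness threshold are new.

Section \ref{sec2} defines the estimators, and Section \ref{sec3} states the asymptotic results. Section \ref{sec4} quantifies the gain in an example, and Section \ref{sec5} concludes. Proofs are in Appendix A and technical lemmas in Appendix B. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\section{Corrected local linear dyadic quantile estimation}\label{sec2}

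We use the conditionally independent dyad model of BLL,
\begin{equation}\label{eq:model}
Y_{ij}=\mathcal G(X_i,X_j,U_i,U_j,V_{ij}),\qquad 1\le i\ne j\le n,
\end{equation}
where $\mathcal G$ is unknown and $\{X_i\}$, $\{U_i\}$ and $\{V_{ij}\}$ are mutually independent i.i.d.\ families. Dependence of the latent type on $X_i$ can be absorbed into $\mathcal G$. Put $\xi_i=(X_i,U_i)$. Let $\Q_\tau(w)$ and $f_{Y|W}(\cdot|w)$ be the conditional quantile and density at $w=(x_\circ\T,x_\bullet\T)\T$. For $t=(w,\tau)$, write $\Q(t)=\Q_\tau(w)$ and $f(t)=f_{Y|W}(\Q(t)|w)$. We often suppress $t$.

For a kernel $k$ on $\mathbb R^d$ and a bandwidth $g$, define
\[
p_i^g=\frac{k((X_i-x_\circ)/g)}{\sum_l k((X_l-x_\circ)/g)},\qquad
q_j^g=\frac{k((X_j-x_\bullet)/g)}{\sum_l k((X_l-x_\bullet)/g)}.
\]
The local linear estimator $(\widehat\Q_g(t),\widehat\Q'_g(t))$ is any minimizer over $(y,y')$ of
\begin{equation}\label{eq:loss}
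\sum_{i\ne j}p_i^gq_j^g\,\rho_\tau\big(Y_{ij}-y-(W_{ij}-w)\T y'\big),\qquad \rho_\tau(z)=z[\tau-I(z<0)].
\end{equation}
The estimator of BLL is $\widehat\Q_h$. We drop the superscript on the weights when $g=h$.

The correction starts from a pilot fit with a larger bandwidth $b=h^\kappa$, $\kappa<1$, and its residual signs
\[
\widetilde\psi_{ij}=\tau-I\big(Y_{ij}\le\widehat\Q_b(t)+(W_{ij}-w)\T\widehat\Q'_b(t)\big),\qquad\widetilde\psi_{ii}=0.
\]
On the nodes $\mathscr I=\{i:p_i+q_i>0\}$, form a symmetric matrix and two vectors:
\begin{equation}\label{eq:hat}
\widehat T_{ij}=p_iq_j\widetilde\psi_{ij}+p_jq_i\widetilde\psi_{ji},\quad
\widehat A_i=p_i\sum_{j=1}^nq_j^b\widetilde\psi_{ij}+q_i\sum_{j=1}^np_j^b\widetilde\psi_{ji},\quad
\widehat D=\widehat T\one-\widehat A .
\end{equation}
Thus $\widehat A_i$ measures the effect of node $i$ against the partners in the wide window. The contrast $\widehat D_i$ records how much this changes when only the narrow window is used. It reflects the chance imbalance of latent types in that window, which is the source of the non-Gaussian error.

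Let $\lambda=1/(N\log n)$ and $\varphi(x)=x/(x^2+\lambda^2)$, and apply $\varphi$ to symmetric matrices through their eigenvalues. Define
\begin{equation}\label{eq:corr}
\widehat\Gamma=\tfrac12\Big\{\widehat D\T\varphi(\widehat T)\widehat D-\tr\big[\widehat T^2\varphi(\widehat T)\big]\Big\},\qquad
\widehat\Q^{(\ell)}(t)=\widehat\Q_h(t)-\ell\,\widehat\Gamma(t)/\widehat f(t),\quad\ell=0,1.
\end{equation}
Here $1/\widehat f(t)=[\widehat\Q_h(w,\tau+\varsigma)-\widehat\Q_h(w,\tau-\varsigma)]/(2\varsigma)$, with $\varsigma=h+N^{-1/4}$, is the difference quotient of Siddiqui (1960). The original estimator is $\widehat\Q^{(0)}$ and the corrected estimator is $\widehat\Q^{(1)}$. With $\widehat R_\ell=\widehat T-\ell\,\widehat T^2\varphi(\widehat T)$, their standard errors are $\widehat\sigma_\ell/\widehat f$, where
\begin{equation}\label{eq:se}
\widehat\sigma_\ell^2=\|\widehat A\|^2+\tfrac12\|\widehat R_\ell\|_F^2 .
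\end{equation}
No step tests for degeneracy or selects a rank. Ratios with a zero denominator may be defined arbitrarily.

\section{Asymptotic theory}\label{sec3}

The model \eqref{eq:model} may change with $n$, while the constants in the assumptions stay fixed. Every positive result below therefore holds uniformly over the models that satisfy its assumptions.

\subsection{Uniform normality and variance estimation}\label{sec3.1}

Fix a bounded open convex set $\mathscr O\subset\mathbb R^d$, a compact set $\mathscr X\subset\mathscr O$, and constants $\tau_0\in(0,1/2)$, $L\ge1$ and $\delta>0$. The evaluation points form a deterministic set $\mathscr T_n\subset\mathscr X^2\times[\tau_0,1-\tau_0]$ with $1\le|\mathscr T_n|\le n^L$. Let $\psi_{ij}=\tau-I(Y_{ij}\le\Q_\tau(W_{ij}))$. The sender and receiver effects are
\[
a^\circ_\tau(\xi,x)=\E(\psi_{12}\mid\xi_1=\xi,X_2=x),\qquad a^\bullet_\tau(\xi,x)=\E(\psi_{21}\mid\xi_1=\xi,X_2=x).
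\]
We measure their local size by
\[
a_i=k\Big(\frac{X_i-x_\circ}h\Big)|a_\tau^\circ(\xi_i,x_\bullet)|+k\Big(\frac{X_i-x_\bullet}h\Big)|a_\tau^\bullet(\xi_i,x_\circ)|,\qquad s_\nu(t)=\big(h^{-d}\E a_1^\nu\big)^{1/\nu},
\]
and put $s(t)=s_2(t)$ and $r(t)=s(t)/\sqrt N+1/N$. The first two assumptions are imposed for covariates in $\mathscr O$ and $\tau\in[\tau_0/2,1-\tau_0/2]$.

\begin{assumption}\label{ass:1}
(i) $X_i$ has an $L$-Lipschitz density with values in $[1/L,L]$.
(ii) $\Q_\tau(\cdot)$ has continuous first and second derivatives bounded by $L$.
(iii) $f(t)\ge1/L$, and $f_{Y|W}$ is $L$-Lipschitz on the set of $(y,w)$ with $|y-\Q_\tau(w)|\le1/L$ for some $\tau$.
\end{assumption}

\begin{assumption}\label{ass:2}
(i) Given $(\xi_1,X_2)$, each of $Y_{12}$ and $Y_{21}$ has a density bounded by $L$.
(ii) For every $\xi$, the gradients of $a_\tau^\circ(\xi,\cdot)$ and $a_\tau^\bullet(\xi,\cdot)$ are bounded by $L$ and are H\"older continuous with exponent $\gamma-1$ and constant $L$, where $\gamma\in(1,2]$.
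(iii) $\E[\Var(\psi_{12}\mid\xi_1,\xi_2)\mid X_1,X_2]\ge1/L$.
\end{assumption}

\begin{assumption}\label{ass:3}
(i) The kernel $k$ is a bounded even probability density supported in the unit ball.
(ii) The bandwidth is deterministic, $h\le n^{-\delta}$, $N\ge n^\delta$, and $h^2\le Lr(t)\log n$ for all $t\in\mathscr T_n$.
(iii) The pilot exponent is fixed, with $1/\gamma<\kappa<1$.
\end{assumption}

\begin{assumption}\label{ass:4}
For all $t\in\mathscr T_n$:
(i) $s_\nu(t)\le L_\nu n^{-\delta}Nr(t)$ for every integer $\nu\ge2$, where the $L_\nu$ are constants;
(ii) if $x$ is within distance $h$ of both $x_\circ$ and $x_\bullet$, the correlation of $a_\tau^\circ(\xi_1,x_\bullet)$ and $a_\tau^\bullet(\xi_1,x_\circ)$ given $X_1=x$, when defined, is at least $-1+1/L$.
\end{assumption}

\begin{remark}\label{re:1}
Assumption \ref{ass:1} is a quantitative version of the conditions in BLL. Assumption \ref{ass:2}(ii) is the key addition. It is automatic if the array of quantile residuals is independent of the covariates, as in the simulation designs of BLL. Assumption \ref{ass:2}(iii) says that the two nodes do not determine the sign of the residual.

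The last inequality in Assumption \ref{ass:3}(ii) corresponds, up to a logarithm, to BLL's requirement that the bias not dominate. It holds for every model if $nh^{d+2}\le L\log n$, which includes the optimal order $n^{-1/(d+2)}$ under degeneracy. It holds at the order $n^{-1/(d+4)}$ when $s(t)$ is bounded away from zero. For $\gamma=2$ one may take $\kappa=2/3$.

Assumption \ref{ass:4}(i) is a Lyapunov-type condition. It excludes rare large node effects, which the classes of Hounyo, Lin, Song and Wang (2026) admit. It holds for small $\delta$ if $s_\nu\le C_\nu s$. It also holds if $U_i$ is uniform on a cube and the node effects are uniformly H\"older in $\xi$. Indeed, then $a_i\le C(h+s)^c$, which suffices when $s\le N^{-1/4}$, and otherwise $Nr\ge N^{1/4}$. Assumption \ref{ass:4}(ii) is void when $\|x_\circ-x_\bullet\|>2h$.
\end{remark}

To describe the leading terms, condition on ${\bf X}=(X_1,\dots,X_n)$. For distinct $i,j\in\mathscr I$, let
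\[
T_{ij}=p_iq_j\psi_{ij}+p_jq_i\psi_{ji},\qquad M_{ij}=\E(T_{ij}\mid{\bf X},U_i),\qquad E_{ij}=T_{ij}-M_{ij}-M_{ji},
\]
set the diagonal entries to zero, and put $A_i=\sum_jM_{ij}$. Write $\zeta_i=(i,U_i)$ and $e(\zeta_i,\zeta_j)=\E(E_{ij}\mid{\bf X},U_i,U_j)$, with $e((i,u),(i,u'))=0$. Give the pairs $(i,u)$ the product of counting measure on $\mathscr I$ and the law $P_U$ of $U_1$. On the resulting $L^2$ space, let $\mathcal E$ be the integral operator with kernel $e$, and put $e_\zeta=e(\zeta,\cdot)$. Define $K_2(\zeta,\zeta')=\langle e_\zeta,\varphi(\mathcal E)e_{\zeta'}\rangle$ and
\begin{equation}\label{eq:S}
S_\ell=\sum_iA_i+\sum_{i<j}F^\ell_{ij},\qquad F^\ell_{ij}=E_{ij}-\ell K_2(\zeta_i,\zeta_j),\qquad\sigma_\ell^2=\Var(S_\ell\mid{\bf X}).
\end{equation}
Then $S_0=\sum_{i\ne j}p_iq_j\psi_{ij}$ is the usual score, and $S_1$ is that score with the large eigenvalues of the interaction filtered out. The smoothing bias and the studentized errors are
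\[
B(t)=\sum_{i\ne j}p_iq_jB_{ij},\qquad Z_\ell(t)=\frac{\widehat\Q^{(\ell)}(t)-\Q(t)-B(t)}{\widehat\sigma_\ell(t)/\widehat f(t)},
\]
where $B_{ij}=\Q_\tau(W_{ij})-\Q_\tau(w)-(W_{ij}-w)\T\Q_\tau'(w)$, so that $B(t)=O(h^2)$.

\begin{theorem}\label{Th1}
Under Assumptions \ref{ass:1}--\ref{ass:4}, there is $c>0$ such that the following hold.

(i) We have $\sigma_1(t)\le\sigma_0(t)$ for all $t$, and for $\ell=0,1$,
\[
\max_{t\in\mathscr T_n}\sigma_\ell^{-1}(t)\big|\widehat\Q^{(\ell)}(t)-\Q(t)-B(t)-S_\ell(t)/f(t)\big|=O_P(n^{-c}).
\]

(ii) For $\ell=0,1$, $\ \max_{t\in\mathscr T_n}\{|\widehat\sigma_\ell(t)/\sigma_\ell(t)-1|+|\widehat f(t)/f(t)-1|\}=O_P(n^{-c})$.

(iii) With $\Phi$ the standard normal distribution function,
\[
\max_{t\in\mathscr T_n}\sup_x\big|\Pb(Z_1(t)\le x\mid{\bf X})-\Phi(x)\big|\stackrel P\longrightarrow0 .
\]
\end{theorem}

\begin{remark}\label{re:2}
Part (ii) with $\ell=0$ supplies a ratio-consistent variance estimator for the estimator of BLL, without a switching rule. Normal critical values are still not valid for that estimator in general; see \eqref{eq:limit}. Parts (i) and (iii) show that the correction restores them, leaves the leading bias unchanged and does not increase the asymptotic variance.
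\end{remark}

\subsection{Bootstrap and simultaneous confidence bands}\label{sec3.2}

Draw independent standard normal multipliers $\omega_1,\dots,\omega_n$, common to all $t$. With $\omega=(\omega_i)_{i\in\mathscr I}$, let
\[
Z^*_\ell(t)=\widehat\sigma_\ell^{-1}\Big\{\widehat A\T\omega+\tfrac12\big(\omega\T\widehat R_\ell\,\omega-\tr\,\widehat R_\ell\big)\Big\}.
\]
Write $\Pb^*$ for probability over the multipliers alone. For fixed $\alpha\in(0,1)$, let $\widehat c_\ell$ be the $(1-\alpha)$-quantile of $\max_{t\in\mathscr T_n}|Z_\ell^*(t)|$ under $\Pb^*$.

\begin{theorem}\label{Th2}
Under Assumptions \ref{ass:1}--\ref{ass:4}, for $\ell=0,1$ and any deterministic nonempty sets $\mathscr S_n\subset\mathscr T_n\times\{-1,1\}$,
\[
\sup_x\Big|\Pb^*\Big(\max_{(t,\iota)\in\mathscr S_n}\iota Z^*_\ell(t)\le x\Big)-\Pb\Big(\max_{(t,\iota)\in\mathscr S_n}\iota Z_\ell(t)\le x\,\Big|\,{\bf X}\Big)\Big|\stackrel P\longrightarrow0 .
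\]
Moreover, $\widehat c_1\le(1+o_P(1))\sqrt{2\log(2|\mathscr T_n|/\alpha)}$.
\end{theorem}

A singleton $\mathscr S_n$ gives a uniformly consistent estimator of the point-wise law of the local linear estimator, even where that law is non-Gaussian. To cover $\Q$ itself, we remove the bias in one of two ways.

\begin{corollary}\label{cor:1}
Let Assumptions \ref{ass:1}--\ref{ass:4} hold, together with one of the following.

(a) $h^2\le n^{-\delta}r(t)$ on $\mathscr T_n$, and $\widehat B=0$.

(b) The second derivatives of $\Q_\tau(\cdot)$ are H\"older continuous with fixed exponent $\eta\in(0,1]$ and constant $L$, and $\widehat B=h^2(\widehat\Q_{2g_0}-\widehat\Q_{g_0})/(3g_0^2)$ with $g_0=n^{-1/(d+6)}$.

Then, for $\ell=0,1$,
\[
\Pb\Big(\big|\widehat\Q^{(\ell)}(t)-\widehat B(t)-\Q(t)\big|\le\widehat c_\ell\,\widehat\sigma_\ell(t)/\widehat f(t)\ \text{ for all }t\in\mathscr T_n\Big)\longrightarrow1-\alpha .
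\]
If $\mathscr T_n$ is an $n^{-2}$-net of $\mathscr X^2\times[\tau_0,1-\tau_0]$ and each point is given the interval of its nearest net point, the limit holds for coverage of this whole set.
\end{corollary}

Case (b) needs no undersmoothing. The bands may run through degenerate and non-degenerate points at once.

\subsection{Sharpness of the smoothness condition}\label{sec3.3}

Let $\mathscr O=(0,1)^d$ and $h=n^{-1/(d+2)}$, so that $N=h^{-2}$. Let $\mathscr T_n$ consist of one fixed point $t=(w,1/2)$ with $x_\circ\ne x_\bullet$. Denote by $\mathscr P_n(\gamma)$ the models that satisfy Assumptions \ref{ass:1}, \ref{ass:2}, \ref{ass:3}(i)(ii) and \ref{ass:4}, and whose node effects are bounded by $LN^{-1/2}$. For $\gamma=1$, Assumption \ref{ass:2}(ii) means only that the gradients are bounded.

\begin{theorem}\label{Th3}
Let $L$ be sufficiently large, $\delta$ sufficiently small and $\gamma\in[1,2]$. Each of the following statements holds if and only if $\gamma>1$.

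(i) Some estimator of the conditional law of $\widehat\Q_h(t)-\Q(t)-B(t)$ given ${\bf X}$ is consistent in Kolmogorov distance along every sequence in $\mathscr P_n(\gamma)$.

(ii) Some estimator $\overline\Q$ has the following property. Along every sequence in $\mathscr P_n(\gamma)$, there are a constant $C$ and scales $0<v_n\le C/N$, depending only on the model and ${\bf X}$, such that the conditional law of $[\overline\Q-\Q(t)-B(t)]/v_n$ given ${\bf X}$ converges in probability to ${\sf N}(0,1)$.
\end{theorem}

\begin{remark}\label{re:3}
The failure of (i) at $\gamma=1$ localizes the example of Menzel (2021). The failure of (ii) applies to all estimators, but does not exclude pivots whose scale depends on the outcomes. The proof also shows that, even for $\gamma=2$, neither (i) nor (ii) can be achieved using only the outcomes with $\|W_{ij}-w\|\le Ch$, for any fixed $C$. A wider window is therefore necessary.
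\end{remark}

\section{An example}\label{sec4}

Fix $\vartheta\in(0,1)$ and a smooth function $\Upsilon$ on $[0,1]$ with $\Upsilon(0)=\Upsilon(1)=0$, $\Upsilon(1/2)=\vartheta/2$ and $\sup|\Upsilon'|<1$. Let $X_i$ be uniform on $(0,1)^d$. Give each node two independent symmetric signs $\epsilon_i^\circ$ and $\epsilon_i^\bullet$, independent of $X_i$, and let
\begin{equation}\label{eq:ex}
\Pb(Y_{ij}\le y\mid\xi_i,\xi_j)=y-\epsilon_i^\circ\epsilon_j^\bullet\Upsilon(y),\qquad0\le y\le1 .
\end{equation}
Here $\Q_\tau(w)=\tau$ and the node effects vanish, so Assumptions \ref{ass:1}, \ref{ass:2} and \ref{ass:4} hold with $\gamma=2$. Take $\tau=1/2$. Let $x_\circ$ and $x_\bullet$ range over $3h$-spaced grids in two fixed disjoint closed cubes in $\mathscr X$, and let $\mathscr T_n$ contain all resulting pairs.

\begin{prop}\label{prop:1}
In this model, under Assumption \ref{ass:3}:

(i) $\max_{t\in\mathscr T_n}|\sigma_1^2(t)/\sigma_0^2(t)-(1-\vartheta^2)|\to0$ in probability.

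(ii) For some $c,C>0$, with probability tending to one,
\[
\max_{t\in\mathscr T_n}|Z_0(t)|\ge c\log n\qquad\text{and}\qquad\max_{t\in\mathscr T_n}|Z_1(t)|\le C\sqrt{\log n}.
\]
\end{prop}

The variance ratio can thus be arbitrarily small, and the correction lowers the order of the maximal error. Moreover, any band around $\widehat\Q_h$ with a Gaussian critical value, which is $O(\sqrt{\log n})$, has coverage tending to zero here, even with the correct standard error.

\section{Conclusion}\label{sec5}

Under our regularity conditions, node effects that are smoother than Lipschitz make the non-Gaussian part of a local dyadic quantile estimator's error estimable. It can be reproduced by a bootstrap, or subtracted to give a normal limit with no larger variance. For Lipschitz node effects, Theorem \ref{Th3} rules out both at the degenerate optimal bandwidth. The results are asymptotic and concern interior points and deterministic bandwidths. We have not studied cross-validated bandwidths or finite-sample performance, and we do not claim that the corrected estimator has the smallest possible variance.

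\appendix
\section*{Appendix A:\ Proofs of the asymptotic results}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Below, $C$ and $c$ are positive constants that may differ between occurrences. Let $g\in\{h,b,g_0,2g_0\}$, $N_g=ng^d$, $u_i=(X_i-x_\circ)/g$ and $\Lambda_k=\int uu\T k(u)du$. Put $\bar s^2=N^{-1}\sum_i\E(a_i^2\mid{\bf X})$. With probability tending to one, the following hold for all $t\in\mathscr T_n$ and all four bandwidths, as do the analogues of the first two at $x_\bullet$:
\begin{gather}
\#\{i:\|u_i\|\le1\}\le CN_g,\qquad\textstyle\sum_ik(u_i)\ge cN_g,\label{D1}\\
\textstyle\|\sum_ip_i^gu_i\|+\|\sum_ip_i^gu_iu_i\T-\Lambda_k\|\le C\big(g+\sqrt{\log n/N_g}\big),\label{D2}\\
\bar s^2\le2s^2+C\log n/N,\qquad s^2\le2\bar s^2+C\log n/N,\label{D3}\\
\textstyle\sum_i\E(a_i^\nu\mid{\bf X})\le\nu^2n^{L+1}Ns_\nu^\nu\quad\text{for all integers }\nu\ge2 .\label{D4}
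\end{gather}
The first three follow from Bernstein's inequality and the last from Markov's, with union bounds. Unless stated otherwise, we fix an arbitrary sequence of such designs, and $\Pb$ and $\E$ are conditional on it.

Following Erd\H os, Knowles and Yau (2013), we write $Z\prec Z'$, or $Z=O_\prec(Z')$, if for all $\varepsilon,D>0$ we have $\Pb(|Z|>n^\varepsilon Z')\le n^{-D}$ for large $n$, uniformly in all indices. Such bounds hold simultaneously over polynomially many indices, and they absorb powers of $\log n$. We shall use repeatedly that
\begin{equation}\label{eq:basic}
\begin{gathered}
p_i^g,q_i^g\le C/N_g,\qquad|\mathscr I|\le CN,\qquad\lambda^{-1}\prec N,\\
N^{-1}\le\sqrt{r/N}\le r\le CN^{-1/2},\qquad h^2\prec r,\qquad(\bar s^2+h^2)/N\prec r^2 .
\end{gathered}
\end{equation}
Let $F^\ell$ be the symmetric matrix with off-diagonal entries $F^\ell_{ij}$ and zero diagonal, and define
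\[
S_\ell^\omega=A\T\omega+\tfrac12\omega\T F^\ell\omega,\qquad
\mathcal M=\max_{\mathscr S_n}\iota S_\ell/\sigma_\ell,\qquad\mathcal M^\omega=\max_{\mathscr S_n}\iota S^\omega_\ell/\sigma_\ell .
\]

\begin{proof}[{\bf Proof of Theorems \ref{Th1} and \ref{Th2}}]
By Assumption \ref{ass:1}(iii), $\tau\mapsto\Q_\tau(w)$ has the Lipschitz derivative $1/f$. Lemma \ref{le:2} at the levels $\tau\pm\varsigma$ therefore gives
\[
|1/\widehat f-1/f|\prec\varsigma+(h^2+N^{-1/2})/\varsigma\prec n^{-c}.
\]
By Lemma \ref{le:3}(i), Lemma \ref{le:2} applies with $g=h$ and $\varrho=r$. Hence $\widehat\Q_h-\Q-B=S_0/f+O_\prec(n^{-c}r)$. Lemma \ref{le:4} gives $\widehat\Gamma=S_0-S_1+O_\prec(n^{-c}r)$. With Lemma \ref{le:5}, these prove Theorem \ref{Th1}(i) and (ii).

Under $\Pb^*$, $\widehat\sigma_\ell Z_\ell^*-S^\omega_\ell$ is a centered Gaussian polynomial of degree at most two. By Lemmas \ref{le:3} and \ref{le:4}, its variance is
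\[
\|\widehat A-A\|^2+\tfrac12\|\widehat R_\ell-F^\ell\|_F^2\prec n^{-c}r^2 .
\]
By hypercontractivity, the $L^\nu$ norm of such a polynomial is at most $\nu-1$ times its $L^2$ norm. The same inequality gives $Z_\ell^*\prec1$. Consequently
\begin{equation}\label{eq:couple}
Z_\ell-S_\ell/\sigma_\ell\prec n^{-c},\qquad Z_\ell^*-S_\ell^\omega/\sigma_\ell\prec n^{-c}.
\end{equation}
By \eqref{eq:couple} and Lemmas \ref{le:6} and \ref{le:7}, both probabilities in Theorem \ref{Th2} equal $\Pb(\mathcal M\le x_n)+o_P(1)$ along every deterministic sequence $x=x_n$. Apply this at the $j/J$-quantiles of $\mathcal M$, $0<j<J$. The atoms of $\mathcal M$ are negligible by Lemma \ref{le:7}, so monotonicity bounds the supremum over $x$ by $2/J+o_P(1)$. As $J$ is arbitrary, the bootstrap is consistent.

The eigenvalues $\mu_j$ of $\widehat R_1=\lambda^2\varphi(\widehat T)$ satisfy $|\mu_j|\le\lambda/2$. Let $\widetilde A_j$ be the coordinates of $\widehat A$ in an orthonormal eigenbasis. For $\lambda|x|\le1$,
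\begin{align*}
\log\E^*\exp(x\widehat\sigma_1Z_1^*)&=\frac12\sum_j\Big[\frac{\widetilde A_j^2x^2}{1-\mu_jx}-\log(1-\mu_jx)-\mu_jx\Big]\\
&=\tfrac12\widehat\sigma_1^2x^2\,[1+O(\lambda|x|)].
\end{align*}
By Lemma \ref{le:5}, $\max_t\lambda/\widehat\sigma_1\le C/\log n$ with probability tending to one. On that event,
\begin{equation}\label{eq:mgf}
\log\E^*\exp(yZ_1^*)=\tfrac12y^2[1+O(|y|/\log n)],\qquad|y|\le c\log n .
\end{equation}
So the bootstrap law of $Z_1^*(t_n)$ tends to ${\sf N}(0,1)$ for any $t_n\in\mathscr T_n$. Bootstrap consistency for $\mathscr S_n=\{(t_n,1)\}$ now proves Theorem \ref{Th1}(iii). Finally, \eqref{eq:mgf} with $y=\pm\sqrt{2\log(2|\mathscr T_n|/\alpha)}$, Chernoff's inequality and a union bound give the bound on $\widehat c_1$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:1}}]
We first show that $\widehat B-B\prec n^{-c}r$. This is immediate in case (a). In case (b), let $B_g=\sum_{i\ne j}p^g_iq^g_jB_{ij}$ and ${\sf b}=\frac12\tr[\Q_\tau''(w)\,{\sf diag}(\Lambda_k,\Lambda_k)]$. Taylor's formula and \eqref{D2} give
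\[
B_g=g^2{\sf b}+O_\prec\big(g^2(g^\eta+N_g^{-1/2})\big).
\]
For $g\in\{g_0,2g_0\}$ we have $N_g^{-1/2}\le Cg_0^3$, so Lemma \ref{le:2} gives $\widehat\Q_g=\Q+B_g+O_\prec(g_0^3)$. Therefore $\widehat B-B\prec h^2(g_0^\eta+h^\eta+N^{-1/2})\prec n^{-c}r$.

Take $\mathscr S_n=\mathscr T_n\times\{-1,1\}$. The maximal studentized error of the band is $\mathcal M+O_\prec(n^{-c})$. By Theorem \ref{Th2} and Lemma \ref{le:7}, for each small $\varepsilon>0$, $\widehat c_\ell$ lies between the $(1-\alpha\mp\varepsilon)$-quantiles of $\mathcal M$ with probability tending to one. Another use of Lemma \ref{le:7} gives the coverage. Passing from the net to the continuum changes $\Q$ by $O(n^{-2})=O(r/n)$, so the same argument applies.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{Th3}}]
Let $\gamma>1$. In $\mathscr P_n(\gamma)$ we have $\sigma_1\le\sigma_0\le C/N$, so Theorem \ref{Th1} gives (ii) with $v_n=\sigma_1/f$. For (i), use the bootstrap law of $\widehat\sigma_0Z_0^*/\widehat f$. After division by $\sigma_0/f$, this variable and $\widehat\Q_h-\Q-B$ satisfy \eqref{eq:couple}, so the proof of Theorem \ref{Th2} applies.

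Let $\gamma=1$. Put $k_2=(\int k^2)^{1/2}$, and let $\chi$ be smooth, compactly supported and equal to $k_2$ on the unit ball. For $m=(m_\circ,m_\bullet)\in[-1,1]^2$, define $\Pb_m$ by \eqref{eq:ex}, but let the two signs be independent given $X_i$ with means $\mu_\circ(X_i)$ and $\mu_\bullet(X_i)$, where
\[
\mu_\circ(x)=\frac{m_\circ}{\sqrt N}\chi\Big(\frac{x-x_\circ}h\Big),\qquad\mu_\bullet(x)=\frac{m_\bullet}{\sqrt N}\chi\Big(\frac{x-x_\bullet}h\Big).
\]
The conditional distribution function at $(x,x')$ is $y-\mu_\circ(x)\mu_\bullet(x')\Upsilon(y)$. As $Nh^2=1$, the product $\mu_\circ\mu_\bullet$ is $O(1/N)$ and has bounded first and second derivatives. Assumption \ref{ass:1} follows by implicit differentiation. The sender effect is $[\epsilon^\circ-\mu_\circ(x)]\mu_\bullet(x')\Upsilon(\Q_\tau(x,x'))$. It is $O(N^{-1/2})$ with a bounded gradient in $x'$, and the receiver effect is analogous. Given both nodes, the density of $Y_{ij}$ lies between two positive constants. Thus $\Pb_m\in\mathscr P_n(1)$ for large $n$. The quantile is constant on the estimation window, so $B(t)=0$, and
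\begin{equation}\label{eq:Qm}
\Q(t)=\tfrac12+\vartheta k_2^2m_\circ m_\bullet/(2N)+o(1/N).
\end{equation}

Now treat ${\bf X}$ as random, and enlarge the data by the signs. The law of the outcomes given the signs does not involve $m$. With $J=\int\chi^2$, we have under $\Pb_0$
\begin{equation}\label{eq:LAN}
\begin{split}
\log\frac{d\Pb_m}{d\Pb_0}&=\sum_i\log\big\{[1+\epsilon_i^\circ\mu_\circ(X_i)][1+\epsilon_i^\bullet\mu_\bullet(X_i)]\big\}\\
&=Jm\T\Delta_n-\tfrac12J\|m\|^2+o_P(1).
\end{split}
\end{equation}
The first coordinate of $\Delta_n$ is $J^{-1}N^{-1/2}\sum_i\epsilon_i^\circ\chi((X_i-x_\circ)/h)$, and the second is analogous. By Lindeberg's theorem, $\Delta_n$ converges in law to $\Delta\sim{\sf N}(0,I_2/J)$. Hence $\Pb_m$ is contiguous to $\Pb_0$.

The proofs of Lemmas \ref{le:2} and \ref{le:3}(i) use only the gradient bound in Assumption \ref{ass:2}(ii). So $\widehat\Q_h-\Q=S_0/f+o_P(1/N)$, with $f\to1$. On the window, $\E(\psi_{ij}\mid\xi_i,\xi_j)=(\epsilon_i^\circ\epsilon_j^\bullet-\mu_\circ\mu_\bullet)\Upsilon(\Q(t))$, and the conditional variance tends to $(1-\vartheta^2)/4$. Also $N\sum p_i^2$ and $N\sum q_j^2$ tend to $k_2^2$ in probability. Apply Lindeberg's theorem to the dyad-level noise given the nodes, and then to $\sum p_i\epsilon_i^\circ$ and $\sum q_j\epsilon_j^\bullet$. Conditionally on ${\bf X}$, under $\Pb_m$,
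\begin{equation}\label{eq:limit}
\frac{2N}{k_2^2}\big[\widehat\Q_h(t)-\Q(t)\big]\stackrel d\longrightarrow\vartheta\big(G_1G_2+m_\bullet G_1+m_\circ G_2\big)+\sqrt{1-\vartheta^2}\,G_3,
\end{equation}
where the $G_j$ are independent standard normals. The limit has variance $1+\vartheta^2\|m\|^2$. An estimated law that is consistent under $\Pb_0$ has, by contiguity, the same limit under $\Pb_m$. So (i) fails.

Suppose that (ii) holds, and let $\Theta_n=2N(\overline\Q-\frac12)/(\vartheta k_2^2)$. By \eqref{eq:Qm}, $\Theta_n-m_\circ m_\bullet$ is tight under $\Pb_m$, and each of its limit laws is a mixture of centered normals with bounded variances. Pass to a subsequence along which $(\Theta_n,\Delta_n)$ converges in law under $\Pb_0$ to some $(\Theta,\Delta)$. Then $\E\exp(\varepsilon\Theta^2)<\infty$ for some $\varepsilon>0$.

By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit under $\Pb_m$ is obtained by weighting with $\exp(Jm\T\Delta-J\|m\|^2/2)$. Under this weighting, both $\Theta$ and $\Delta_1\Delta_2$ have mean $m_\circ m_\bullet$. Therefore
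\[
\E\big[(\Theta-\Delta_1\Delta_2)\exp(Jm\T\Delta)\big]=0\qquad\text{for all }m\in[-1,1]^2 .
\]
Uniqueness of Laplace transforms gives $\E(\Theta\mid\Delta)=\Delta_1\Delta_2$. Jensen's inequality then gives $\E\exp(\varepsilon\Theta^2)\ge\E\exp(\varepsilon\Delta_1^2\Delta_2^2)=\infty$, a contradiction.

For the last claim of Remark \ref{re:3}, take $\chi\equiv k_2$, so that $\Pb_m\in\mathscr P_n(2)$. The outcomes with $\|W_{ij}-w\|\le Ch$ involve only the sender signs within $Ch$ of $x_\circ$ and the receiver signs within $Ch$ of $x_\bullet$. Expansion \eqref{eq:LAN} holds for those signs, with $\chi$ restricted to the ball of radius $C$. The rest of the argument is unchanged.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:1}}]
Here $A=0$, $\sigma_0=\|p\|\|q\|/2$ and
\[
S_0/\sigma_0=\vartheta\,\Pi_\circ\Pi_\bullet+\Pi,\qquad\Pi_\circ=\sum_ip_i\epsilon_i^\circ/\|p\|,\qquad\Pi_\bullet=\sum_jq_j\epsilon_j^\bullet/\|q\|,
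\]
where $\Pi$ has mean zero and variance $1-\vartheta^2$ given all the signs. The operator $\mathcal E$ has rank two, so \eqref{eq:var} gives $0\le\sigma_1^2-(1-\vartheta^2)\sigma_0^2\le\lambda^2/4$. This proves (i).

The variables $\Pi_\circ$ at the at least $cn^\delta$ grid points $x_\circ$ are independent. Fix $c_1\in(0,\delta/2)$. By the Berry--Esseen theorem, each exceeds $\sqrt{c_1\log n}$ with probability at least $n^{-c_1}-CN^{-1/2}\ge n^{-c_1}/2$. So one of them does, with probability tending to one, and the same holds for $\Pi_\bullet$. The resulting pair of grid points is selected from the signs alone, so $\Pi=O_P(1)$ at that pair. With \eqref{eq:couple}, this gives the lower bound in (ii). The upper bound follows from Theorem \ref{Th2}, \eqref{eq:mgf} and a union bound.
\end{proof}

\section*{Appendix B:\ Technical lemmas with proofs}
\renewcommand{\theequation}{B.\arabic{equation}}
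\setcounter{equation}{0}

Assumptions \ref{ass:1}--\ref{ass:4} and the conventions of Appendix A remain in force. A variable is \emph{carried} by a set of nodes if it depends only on their $U$'s and the $V$'s between them. It is \emph{centered at} node $i$ if integrating out $U_i$ and all $V$'s incident to $i$ gives zero.

\begin{lemma}\label{le:1}
Let the indices range over at most $CN'$ nodes, where $1\le N'\le n$.

(i) Let $m\le3$. Suppose $H_{i_1\dots i_m}$ is bounded by a constant $\bar H$ and carried by its indices and at most two fixed nodes. Suppose also that it is centered at each non-fixed node that occurs exactly once among its indices. Then $\sum H_{i_1\dots i_m}\prec N'^{m/2}\bar H$.

(ii) Suppose $H_{ij}$, $i\ne j$, is carried by $\{i,j\}$ and bounded by $C$. Suppose that $\E(|H_{ij}|\mid U_i)$ and $\E(|H_{ij}|\mid U_j)$ are at most $C\rho$, where $1/N'\le\rho\le1$. Then
\[
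\sum_{i\ne j}(H_{ij}-\E H_{ij})\prec N'^{3/2}\rho,\qquad\sum_{j}(|H_{ij}|+|H_{ji}|)\prec N'\rho .
\]
\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{le:1}}]
(i) Expand the moment of order $2\nu$. A term vanishes unless every non-fixed node in it fills at least two of the $2\nu m$ index positions. At most $C_\nu N'^{\nu m}$ terms remain. Apply Markov's inequality with large $\nu$.

(ii) The second bound is Bernstein's inequality given $U_i$. For the first, the centered projections of the $H_{ij}$ on single nodes contribute $O_\prec(N'^{3/2}\rho)$ by Hoeffding's inequality. The remainders are centered at both nodes and satisfy the hypotheses on $H_{ij}$.

A term in the moment of order $2\nu$ of the sum of the remainders defines a loopless multigraph. The term vanishes unless all degrees are at least two, in which case there are $v\le2\nu$ vertices. A spanning forest has at least $v/2$ edges. Bound the other factors by constants, and integrate out the leaves of the forest one at a time. This bounds the term by $C_\nu\rho^{v/2}$. There are at most $C_\nu N'^v$ terms with $v$ vertices, so the moment is at most $C_\nu(N'\sqrt\rho)^{2\nu}$. Finally, $N'\sqrt\rho\le N'^{3/2}\rho$.
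\end{proof}

\begin{lemma}\label{le:2}
Let $z_{ij}=(1,(W_{ij}-w)\T/g)\T$ and ${\bf S}=\sum_{i\ne j}p_i^gq_j^gz_{ij}\psi_{ij}$. Then $\|{\bf S}\|\prec N_g^{-1/2}$. Let $\varrho$ be deterministic, with
\[
\|{\bf S}\|+g^2+N_g^{-1}\prec\varrho\prec g^2+N_g^{-1/2};
\]
in particular, $\varrho=g^2+N_g^{-1/2}$ is always allowed. Then $\widehat\theta=(\widehat\Q_g-\Q_\tau(w),\,g(\widehat\Q'_g-\Q'_\tau(w))\T)\T$ satisfies $\|\widehat\theta\|\prec\varrho$, and
\[
\widehat\Q_g-\Q=\sum_{i\ne j}p_i^gq_j^g\big(B_{ij}+\psi_{ij}/f\big)+O_\prec\big(\varrho(g+N_g^{-1/2})\big).
\]
The same holds at the levels $\tau\pm\varsigma$.
\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{le:2}}]
The first claim is Lemma \ref{le:1}(ii) with $\rho=1$. In the coordinates $\theta$, a subgradient of the convex loss \eqref{eq:loss} is $\Psi(\theta)=-{\bf S}+\sum_{i\ne j}p_i^gq_j^gz_{ij}I_{ij}(\theta)$, where
\[
I_{ij}(\theta)=I\big(Y_{ij}\le\Q_\tau(W_{ij})+z_{ij}\T\theta-B_{ij}\big)-I\big(Y_{ij}\le\Q_\tau(W_{ij})\big).
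\]
Fix a small $\varepsilon>0$, put $\rho=n^\varepsilon\varrho$, and let $\|\theta\|\le\rho$. By Assumption \ref{ass:2}(i) and Lemma \ref{le:1}(ii), the sum in $\Psi(\theta)$ is within $O_\prec(\rho N_g^{-1/2})$ of its mean.

This bound is uniform in $\theta$. It holds simultaneously on an $n^{-2}$-net. Near a net point, the change in $I_{ij}$ is bounded by the indicator that $Y_{ij}$ lies in a fixed interval of length $Cn^{-2}$. The weighted sum of these indicators is $O_\prec(n^{-2}+\rho N_g^{-1/2})$ by the same lemma, and $n^{-2}\le\rho N_g^{-1/2}$.

Assumption \ref{ass:1} gives $\E I_{ij}(\theta)=[f+O(g+\rho)](z_{ij}\T\theta-B_{ij})$. Let $\Lambda={\sf diag}(1,\Lambda_k,\Lambda_k)$, which is positive definite. By \eqref{D2}, uniformly in $\|\theta\|\le\rho$,
\[
\Psi(\theta)=f\Lambda(\theta-\theta^*)+O_\prec\big(\rho(\rho+g+N_g^{-1/2})\big),\qquad\theta^*=\Lambda^{-1}\Big(\sum_{i\ne j}p_i^gq_j^gz_{ij}B_{ij}+{\bf S}/f\Big).
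\]
Here $\|\theta^*\|\prec\varrho$. Consider the sphere around $\theta^*$ of radius $n^{3\varepsilon}\varrho(g+N_g^{-1/2})$. Outside an event of probability $n^{-D}$, it lies in $\{\|\theta\|\le\rho\}$, and $(\theta-\theta^*)\T\Psi(\theta)>0$ on it. By convexity, every minimizer is then inside the sphere. The lemma follows because $\varepsilon$ is arbitrary.
\end{proof}

\begin{lemma}\label{le:3}
Let $A_i^0=p_ia_\tau^\circ(\xi_i,x_\bullet)+q_ia_\tau^\bullet(\xi_i,x_\circ)$.

(i) For $g=h$ and $t\in\mathscr T_n$, $\|{\bf S}\|\prec r$.

(ii) $A_i-A_i^0\prec n^{-c}\sqrt r/N$, uniformly in the value of $U_i$.

(iii) $\|\widehat A-A\|+\|\widehat D-E\one\|\prec n^{-c}\sqrt{r/N}$ and $\|\widehat T-E\|_F\prec n^{-c}r$.
\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{le:3}}]
We have $M_{ij}=p_iq_ja_\tau^\circ(\xi_i,X_j)+q_ip_ja_\tau^\bullet(\xi_i,X_j)$. This has mean zero, and by the gradient bound $|M_{ij}|\le CN^{-2}(a_i+h)$. Bernstein's inequality over $i$ and \eqref{eq:basic} give $\sum_{i\in\mathscr I}(a_i+h)^2\prec N^2r^2$ and $\sum_iM_{ij}\prec r/N$. Hence
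\begin{equation}\label{eq:M}
\|M\|_F+\|M\T\one\|\prec r/\sqrt N .
\end{equation}
In the same way, the projection of ${\bf S}$ on $U_i$ is bounded by $C(a_i+h)/N$, so the projections sum to $O_\prec(r)$. The rest of ${\bf S}$ is $O_\prec(1/N)$ by Lemma \ref{le:1}(i). This proves (i).

Put $\varepsilon_n=b^\gamma+N_b^{-1/2}+hN^{-1/2}+N^{-1}$. Since $\kappa\gamma>1$ and $\kappa<1$,
\begin{equation}\label{eq:eps}
\varepsilon_n\prec n^{-c}(h+N^{-1/2})\prec n^{-c}\sqrt r .
\end{equation}
This is where $\gamma>1$ is needed. For $g\in\{h,b\}$, Taylor's formula and \eqref{D2} give
\begin{equation}\label{eq:taylor}
\sum_{j\ne i}q_j^ga_\tau^\circ(\xi_i,X_j)-a_\tau^\circ(\xi_i,x_\bullet)\prec g^\gamma+gN_g^{-1/2}+N_g^{-1}\prec\varepsilon_n,
\end{equation}
and likewise for receiver effects. The case $g=h$ proves (ii).

By Lemma \ref{le:2} with $g=b$, the pilot plane is within $O_\prec(\varepsilon_n)$ of $\Q_\tau(W_{ij})$ throughout the wide window. So for any $\varepsilon>0$, outside an event of probability $n^{-D}$,
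\[
|\widetilde\psi_{ij}-\psi_{ij}|\le I\big(|Y_{ij}-\Q_\tau(W_{ij})|\le n^\varepsilon\varepsilon_n\big)
\]
on that window. The right side does not involve the pilot. By Lemma \ref{le:1}(ii), the weighted row and column means of $|\widetilde\psi_{ij}-\psi_{ij}|$, over either window, are $O_\prec(\varepsilon_n)$. Thus
\[
\|(\widehat T-T)\one\|\prec\varepsilon_n/\sqrt N,\qquad\|\widehat T-T\|_F\prec\sqrt{\varepsilon_n}/N .
\]
Hoeffding's inequality given $U_i$ yields $\sum_{j\ne i}q_j^b[\psi_{ij}-a_\tau^\circ(\xi_i,X_j)]\prec N_b^{-1/2}$, and likewise for receivers. With \eqref{eq:taylor}, we obtain $\|\widehat A-A\|\prec\varepsilon_n/\sqrt N$. Part (iii) now follows from \eqref{eq:M}, \eqref{eq:eps} and the identities
\[
\widehat D-E\one=(\widehat T-T)\one+M\T\one-(\widehat A-A),\qquad\widehat T-E=(\widehat T-T)+M+M\T.\qedhere
\]
\end{proof}

The next lemma shows that the correction recovers the realized interaction term. It compares a sampled matrix with an integral operator, in the spirit of Koltchinskii and Gin\'e (2000), and needs no eigenvalue gap.

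\begin{lemma}\label{le:4}
The kernel $K_2$ integrates to zero in each latent argument, and $\sup|K_2|\prec N^{-2}$. Moreover,
\[
\widehat\Gamma-(S_0-S_1)\prec n^{-c}r,\qquad\|\widehat R_\ell-F^\ell\|_F\prec n^{-c}r .
\]
\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{le:4}}]
Define the symmetric kernels
\[
K_1(\zeta,\zeta')=\langle e_\zeta,(\mathcal E^2+\lambda^2)^{-1}e_{\zeta'}\rangle,\qquad K_0=(e-K_2)/\lambda^2 .
\]
As elements of $L^2$, $K_m(\cdot,\zeta')=\mathcal E^m(\mathcal E^2+\lambda^2)^{-1}e_{\zeta'}$ for $m=0,1,2$. Hence $K_m(\zeta,\zeta')=\langle e_\zeta,K_{m-1}(\cdot,\zeta')\rangle$ point-wise for $m=1,2$. Since $\int e_{(i,u)}P_U(du)=0$, each $K_m$ integrates to zero in each latent argument. Since $|e|\le CN^{-2}$ and $\|e_\zeta\|^2\le CN^{-3}$, we have $\sup|K_m|\prec N^{-m}$.

Let ${\bf K}_m=[K_m(\zeta_i,\zeta_j)]$ and $\bar E=[e(\zeta_i,\zeta_j)]$, with $i,j\in\mathscr I$ and the diagonals included. For $m=1,2$, put $\Xi_m=E{\bf K}_{m-1}-{\bf K}_m$. Its $(i,j)$ entry is $\sum_lH_{ilj}$, where
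\[
H_{ilj}=E_{il}K_{m-1}(\zeta_l,\zeta_j)-\int e\big(\zeta_i,(l,u)\big)K_{m-1}\big((l,u),\zeta_j\big)P_U(du).
\]
This has a deterministic bound $O_\prec(N^{-m-1})$. It is centered at any node that occurs exactly once in $(i,l,j)$: for $i$ or $j$ both terms integrate to zero, and for $l$ the first integrates to the second. Apply Lemma \ref{le:1}(i) with $i$ and $j$ fixed, with $j$ fixed, and with no node fixed. This gives
\begin{equation}\label{eq:Xi}
\|\Xi_m\|_F+\|\Xi_m\T\one\|+|\one\T\Xi_m\one|\prec N^{1/2-m},\qquad\tr\,\Xi_2\prec N^{-3/2}.
\end{equation}
The same lemma gives $\|E\one\|\prec1/N$, and plainly $\|E\|_F+\|\widehat T\|_F\le C/N$.

Given the $U_i$, the symmetric matrix $E-\bar E$ has independent centered entries above the diagonal, bounded by $CN^{-2}$. Its norm therefore exceeds $CN^{-2}(\sqrt N+x)$ with probability at most $4\exp(-x^2)$ (Vershynin, 2018, Corollary 4.4.8). So $\|E-\bar E\|\prec N^{-3/2}$.

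Because ${\bf K}_2+\lambda^2{\bf K}_0=\bar E$, the definition of $\Xi_m$ yields
\begin{equation}\label{eq:ident}
(E^2+\lambda^2){\bf K}_0=\bar E+\Xi_2+E\Xi_1,\qquad E{\bf K}_0E={\bf K}_2+\Xi_2\T+\Xi_1E .
\end{equation}
The first identity and \eqref{eq:Xi} give $\|{\bf K}_0-\varphi(E)\|\prec\lambda^{-2}N^{-3/2}$. Since $\varphi(x)={\rm Re}\,(x-{\rm i}\lambda)^{-1}$, the resolvent identity gives $\|\varphi(\widehat T)-\varphi(E)\|\le\lambda^{-2}\|\widehat T-E\|$. By Lemma \ref{le:3}(iii),
\[
\|\varphi(\widehat T)-{\bf K}_0\|\prec n^{-c}N^2r,\qquad\|\varphi(\widehat T)\|\le\lambda^{-1}\prec N .
\]
Using Lemma \ref{le:3}(iii) again,
\begin{align*}
\big|\widehat D\T\varphi(\widehat T)\widehat D-\one\T E{\bf K}_0E\one\big|
&\le\|\varphi(\widehat T)\|\,\|\widehat D-E\one\|\big(\|\widehat D\|+\|E\one\|\big)+\|\varphi(\widehat T)-{\bf K}_0\|\,\|E\one\|^2\\
&\prec N\cdot n^{-c}\sqrt{r/N}\cdot\sqrt{r/N}+n^{-c}r\prec n^{-c}r .
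\end{align*}
Similarly, the nuclear norm of $\widehat T\varphi(\widehat T)\widehat T-E{\bf K}_0E$ is at most
\[
\|\varphi(\widehat T)\|\,\|\widehat T-E\|_F\big(\|\widehat T\|_F+\|E\|_F\big)+\|\varphi(\widehat T)-{\bf K}_0\|\,\|E\|_F^2\prec n^{-c}r .
\]
By \eqref{eq:Xi} and the second identity in \eqref{eq:ident}, the sum of the entries, the trace and the Frobenius norm of $E{\bf K}_0E-{\bf K}_2$ are all $O_\prec(N^{-3/2})$. Therefore
\[
\widehat\Gamma=\tfrac12\big(\one\T{\bf K}_2\one-\tr\,{\bf K}_2\big)+O_\prec(n^{-c}r),\qquad\|\widehat T^2\varphi(\widehat T)-{\bf K}_2\|_F\prec n^{-c}r .
\]
The main term is $S_0-S_1$. The diagonal of ${\bf K}_2$ has Frobenius norm $O_\prec(N^{-3/2})$, so the bound for $\widehat R_\ell$ follows as well.
\end{proof}

\begin{lemma}\label{le:5}
We have $c/N\le\sigma_1\le\sigma_0\prec r\prec\sigma_1$. Furthermore,
\[
S_\ell\prec r,\qquad\|A\|\prec r,\qquad A_i\prec n^{-c}r,\qquad\widehat\sigma_\ell/\sigma_\ell-1\prec n^{-c}.
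\]
\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{le:5}}]
Let $S_V=\sum_{i\ne j}p_iq_j[\psi_{ij}-\E(\psi_{ij}\mid U_i,U_j)]$ and $\sigma_G^2=\E\|A\|^2+\E S_V^2$. Let $e_1,e_2,\dots$ be the eigenvalues of $\mathcal E$. By orthogonality,
\[
\sigma_\ell^2=\sigma_G^2+\sum_{i<j}\E\big[(e-\ell K_2)(\zeta_i,\zeta_j)\big]^2 .
\]
The kernel $e$ vanishes on the diagonal blocks, and $e-K_2$ is the kernel of $\lambda^2\varphi(\mathcal E)$. Hence
\begin{equation}\label{eq:var}
\sigma_G^2\le\sigma_1^2\le\sigma_G^2+\frac12\sum_j\Big(\frac{\lambda^2e_j}{e_j^2+\lambda^2}\Big)^2\le\sigma_G^2+\frac12\sum_je_j^2=\sigma_0^2 .
\end{equation}
Assumption \ref{ass:2}(iii) gives $\E S_V^2\ge c\sum_{i\ne j}p_i^2q_j^2\ge cN^{-2}$. Assumption \ref{ass:4}(ii) and \eqref{D1} give $\E\|A^0\|^2\ge c\bar s^2/N$. By Lemma \ref{le:3}(ii) and \eqref{D3},
\[
\sigma_G^2\ge c(\bar s^2/N+N^{-2})-O_\prec(n^{-c}r^2)\ge cr^2/\log n .
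\]
The bounds $\sigma_0\prec r$ and $S_\ell\prec r$ follow from $|A_i|\le C(a_i+h)/N$, Bernstein's inequality and Lemma \ref{le:1}(i).

Markov's inequality, \eqref{D4} and Assumption \ref{ass:4}(i) give $a_i\prec n^{-\delta}Nr$. So $A_i\prec n^{-c}r$ by Lemma \ref{le:3}(ii). Truncating the $A_i$ at $n^{-c/2}r$ changes probabilities and means by $O(n^{-D})$. Bernstein's inequality then gives $\|A\|^2-\E\|A\|^2\prec n^{-c/2}r^2$. Lemma \ref{le:1}(ii) with $\rho=1$ gives $\|F^\ell\|_F^2-\E\|F^\ell\|_F^2\prec N^{-5/2}$. Thus $\|A\|^2+\frac12\|F^\ell\|_F^2=\sigma_\ell^2[1+O_\prec(n^{-c})]$. Lemmas \ref{le:3}(iii) and \ref{le:4} transfer this to $\widehat\sigma_\ell^2$.
\end{proof}

The next proof combines Hoeffding's (1952) two-copy criterion with Lindeberg's method, used for multilinear forms by Mossel, O'Donnell and Oleszkiewicz (2010). As in Deng and Zhang (2020), the order of replacement is randomized.

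\begin{lemma}\label{le:6}
Let $\eta_n=n^{-c_1}$ with $c_1>0$ small enough. For every real sequence $x_n$,
\[
\Pb(\mathcal M\le x_n-2\eta_n)-o_P(1)\le\Pb^*(\mathcal M^\omega\le x_n)\le\Pb(\mathcal M\le x_n+2\eta_n)+o_P(1).
\]
\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{le:6}}]
Let ${\bf Z}$ and ${\bf Z}^\omega$ have coordinates $\iota S_\ell/\sigma_\ell$ and $\iota S^\omega_\ell/\sigma_\ell$, indexed by $l\in\mathscr S_n$. Put $\beta=\eta_n^{-1}\log(|\mathscr S_n|+2)$. Let $\phi$ be smooth and nonincreasing, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$, and set
\[
\phi_x(z)=\phi\Big(\eta_n^{-1}\Big[\beta^{-1}\log\sum_l\exp(\beta z_l)-x\Big]\Big),\qquad\pi_l(z)=\frac{\exp(\beta z_l)}{\sum_{l'}\exp(\beta z_{l'})} .
\]
Then $I(\max z_l\le x)\le\phi_x(z)\le I(\max z_l\le x+2\eta_n)$. It suffices to show that $\E^*\phi_x({\bf Z}^\omega)-\E\phi_x({\bf Z})\to0$ in $L^2$, uniformly in $x$. Let primes denote independent copies. On expanding the square, it is enough to prove
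\begin{equation}\label{eq:two}
\E\,\Omega({\bf Z}^\omega,{\bf Z}^{\omega'})-\E\,\Omega({\bf Z},{\bf Z}')\to0
\end{equation}
for $\Omega(z,z')=\phi_x(z)\phi_x(z')$ and for $\Omega(z,z')=\phi_x(z)$. Here ${\bf Z}^\omega$ and ${\bf Z}^{\omega'}$ use the same data.

The $j$th derivative of $\beta^{-1}\log\sum_l\exp(\beta z_l)$ in a direction $v$ is $\beta^{j-1}$ times the $j$th cumulant of $v$ under $\pi(z)$. So the third derivative of $\Omega$ in the direction $(v,v')$ is bounded by
\begin{equation}\label{eq:third}
C\beta^3\sum_l\big[\pi_l(z)|v_l|^3+\pi_l(z')|v_l'|^3\big].
\end{equation}
Also, $\pi_l(z+v)\le\exp(2\beta\|v\|_\infty)\pi_l(z)$.

For a set $\mathscr J$ of nodes, define a hybrid pair ${\bf H}(\mathscr J)$ as follows. Start from $({\bf Z}^\omega,{\bf Z}^{\omega'})$ and set $\omega_i=\omega_i'=1$ for $i\in\mathscr J$. In the second component, also replace $U_i$ by $U'_i$ for $i\in\mathscr J$, and replace $V_{ij}$ by $V'_{ij}$ whenever $\{i,j\}$ meets $\mathscr J$. The empty set and the full set give the two pairs in \eqref{eq:two}.

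For $i\notin\mathscr J$, write ${\bf H}(\mathscr J)={\bf R}+{\bf D}_i^0$ and ${\bf H}(\mathscr J\cup\{i\})={\bf R}+{\bf D}_i^1$, where ${\bf R}$ collects the terms that do not involve node $i$. Then
\[
{\bf D}_i^0=(\omega_i{\bf G},\,\omega_i'{\bf G}^0),\qquad{\bf D}_i^1=({\bf G},{\bf G}^1).
\]
Each of ${\bf G},{\bf G}^0,{\bf G}^1$ has coordinates $\iota(A_i+\sum_j\bar\omega_jF^\ell_{ij})/\sigma_\ell$, evaluated at the multipliers $\bar\omega_j$ and latent variables of the relevant component.

Condition on all variables without the index $i$. The three vectors have mean zero, because $A_i$ and $F_{ij}^\ell$ are centered at $i$. The vectors ${\bf G}^0$ and ${\bf G}^1$ have the same law. The two blocks of ${\bf D}_i^0$ are uncorrelated because $\E\omega_i\omega_i'=0$, and those of ${\bf D}_i^1$ are independent. Thus ${\bf D}_i^0$ and ${\bf D}_i^1$ have the same conditional first and second moments.

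A coordinate $D_{il}$ of either increment vanishes unless $i\in\mathscr I(t)$. Hoeffding's inequality, given the type of node $i$ and the multipliers, shows that $\sum_j\bar\omega_jF^\ell_{ij}\prec N^{-3/2}$. By Lemma \ref{le:5}, uniformly over the choice of hybrids,
\begin{equation}\label{eq:incr}
D_{il}\prec n^{-c},\qquad\sum_i|D_{il}|^3\prec n^{-c}.
\end{equation}

Let $\mathscr J_u$ contain each node independently with probability $u\in[0,1]$. Then
\[
\frac d{du}\E\,\Omega({\bf H}(\mathscr J_u))=\sum_i\E\big[\Omega({\bf H}(\mathscr J_u\cup\{i\}))-\Omega({\bf H}(\mathscr J_u\setminus\{i\}))\big].
\]
Expand both terms around ${\bf R}$. The terms of order at most two cancel in expectation. For small $c_1$, \eqref{eq:incr} shows that all increments are at most $1/\beta$ in every coordinate, outside an event of probability $n^{-D}$. The exceptional event contributes $o(1)$, because the increments have polynomially bounded sixth moments.

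Off that event, the weights in \eqref{eq:third} are at most a constant times the weights at ${\bf H}(\mathscr J_u)$. The latter do not depend on $i$ and sum to one in each component. The derivative is therefore bounded by $C\beta^3\E\max_l\sum_i|D_{il}|^3+o(1)$, summed over the two increments. By \eqref{eq:incr}, this tends to zero uniformly in $u$ and $x$ when $c_1$ is small. Integrating over $u$ proves \eqref{eq:two}.
\end{proof}

\begin{lemma}\label{le:7}
For every $a>0$, $\ \sup_x\Pb(|\mathcal M-x|\le n^{-a})\to0$.
\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{le:7}}]
We use two results from Chernozhukov, Chetverikov and Kato (2017). Consider a sum of $m\ge4$ independent centered vectors in $\mathbb R^p$, $p\ge3$, whose entries are bounded by $\varepsilon$, and suppose the coordinates of the sum have variances in $[c,C]$. By their Proposition 2.1, with $B_n=C\sqrt m\,\varepsilon$, the probability of any rectangle is within $C\{\varepsilon^2\log^7(pm)\}^{1/6}$ of that for the Gaussian vector with the same covariance. By Nazarov's inequality (their Lemma A.1), raising all upper limits by at most $\varepsilon'$ changes the Gaussian distribution function by at most $C\varepsilon'\sqrt{\log p}$. So if $p,m\le n^C$ and $\varepsilon,\varepsilon'\le n^{-c}$, the distribution function of the sum changes by $o(1)$, uniformly in its argument. Coordinates may be repeated to ensure $p\ge3$.

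Split $\mathscr S_n$ according to whether $N\sigma_\ell>n^{a/2}$. As $\mathcal M$ equals one of the two partial maxima, it suffices to treat each separately.

If $N\sigma_\ell>n^{a/2}$, then $S_\ell/\sigma_\ell=\sum_iA_i/\sigma_\ell+O_\prec(n^{-a/2})$, and the variance of the sum tends to one. By Lemma \ref{le:5}, its terms can be truncated at $n^{-c}$ and recentered with negligible effect. The preceding paragraph applies with $\varepsilon'=Cn^{-a/3}$.

If $N\sigma_\ell\le n^{a/2}$, condition on all the $U_i$. Then $NS_\ell$ is a constant plus $NS_V$, which is a sum of independent centered terms bounded by $C/N$. Its conditional variance is at most $C$, has mean at least $c$, and fluctuates by $O_\prec(N^{-1/2})$ by Lemma \ref{le:1}(ii). Moving $x$ by $2n^{-a}$ moves the upper limits for $\iota NS_V$ by at most $2n^{-a/2}$. The same two results apply conditionally, which completes the proof.
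\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.

Bravo, F., Li, D. and Li, Z. (2026). Nonparametric dyadic quantile regression. arXiv:2610.25009.

Cai, L. and Hu, Q. (2026). Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.

Cattaneo, M. D., Feng, Y. and Underwood, W. G. (2024). Uniform inference for kernel density estimators with dyadic data. \emph{J. Amer. Statist. Assoc.} 119, 2695--2708.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2309--2352.

Chiang, H. D., Kato, K. and Sasaki, Y. (2023). Inference for high-dimensional exchangeable arrays. \emph{J. Amer. Statist. Assoc.} 118, 1595--1605.

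Davezies, L., D'Haultf{\oe}uille, X. and Guyonvarch, Y. (2025). Analytic inference with two-way clustering. arXiv:2506.20749.

Dehling, H. and Mikosch, T. (1994). Random quadratic forms and the bootstrap for U-statistics. \emph{J. Multivariate Anal.} 51, 392--413.

Deng, H. and Zhang, C.-H. (2020). Beyond Gaussian approximation: Bootstrap for maxima of sums of independent random vectors. \emph{Ann. Statist.} 48, 3643--3671.

Erd\H os, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e} 14, 1837--1926.

Graham, B. S., Niu, F. and Powell, J. L. (2021). Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.

Gueyap Kounga, B. R. (2026). Nonseparable dyadic regression. arXiv:2310.12825.

H\"ardle, W. and Marron, J. S. (1991). Bootstrap simultaneous error bars for nonparametric regression. \emph{Ann. Statist.} 19, 778--796.

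Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23, 169--192.

Hounyo, U., Lin, J. and Song, X. (2026). Specification testing for dyadic regression models. arXiv:2607.26366.

Hounyo, U., Lin, J., Song, X. and Wang, H. (2026). Uniform inference for two-way clustered data. arXiv:2611.16584.

Koltchinskii, V. and Gin\'e, E. (2000). Random matrix approximation of spectra of integral operators. \emph{Bernoulli} 6, 113--167.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89, 2143--2188.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. \emph{Ann. of Math.} 171, 295--341.

Siddiqui, M. M. (1960). Distribution of quantiles in samples from a bivariate population. \emph{J. Res. Nat. Bur. Standards} 64B, 145--150.

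van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\endgroup

\end{document}
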